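\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Cp}{\overline{\mathbb C}_+}
\newcommand{\Alg}{\mathbb A}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\lin}{\mathrm{lin}}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Viscosity-Independent Receding Horizon Control for Locally Stabilizing Monotone Rotating Flows in an Annulus\\ at High Reynolds Number}
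\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that a single receding horizon control (RHC) design stabilizes a possibly unstable Navier--Stokes flow for all sufficiently small viscosities $\nu$. The domain is a planar annulus with no-slip walls. The reference is any smooth steady circular flow whose angular velocity has nonvanishing derivative, maintained by a force of order $\nu$. The control acts through finitely many smooth actuators in an arbitrary open set, which may miss most streamlines. The actuators, the prediction horizon, the sampling time (a fixed fraction of the horizon) and the suboptimality factor are independent of $\nu$. So is the bound on the closed-loop cost for $H^1$ perturbations with zero angular mean. The result is local: the basin contains an $L^2$ ball with radius of order $\nu^2$, and the exponential decay rate obtained is of order $\nu$. In the same setting, one finite-dimensional linear output feedback, constructed from the inviscid equations, is locally stabilizing for all small $\nu$. In three dimensions the corresponding uniform linear estimate fails for centrifugally unstable flows if the control region avoids the most unstable radii.
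\end{abstract}

\noindent\textbf{Keywords:} receding horizon control, 2D Navier--Stokes equations, vanishing viscosity, inviscid damping, localized actuators, reduced-order feedback

\smallskip
\noindent\textbf{MSC Classification:} 93C20, 35Q30, 76D55, 76E05, 93D15

\section{Introduction}
We consider the controlled Navier--Stokes system
\begin{equation}\label{eq:NS}
\begin{aligned}
&\partial_t y-\nu\Delta y+(y\cdot\nabla)y+\nabla p=\sum_{j=1}^N u_j(t)\,b_j+\hat f\quad\text{in }(0,\infty)\times\Omega,\\
&\nabla\cdot y=0,\qquad y=\hat y\ \text{ on }(0,\infty)\times\partial\Omega,\qquad y(0)=y_0,
\end{aligned}
\end{equation}
for small viscosity $\nu>0$ in the annulus $\Omega=\{x\in\R^2:r_0<|x|<r_1\}$, $r_0>0$. The actuators $b_j$ are supported in a prescribed nonempty open set $\omega\subset\Omega$. In polar coordinates, the reference flow is $\hat y=rU(r)e_\theta$. It is a steady solution for $u=0$ and $\hat f=-\nu\Delta\hat y$. Throughout the paper we assume that
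\begin{equation}\label{M}\tag{M}
U\in C^\infty([r_0,r_1])\qquad\text{and}\qquad U'(r)\neq0\quad\text{for all }r\in[r_0,r_1].
\end{equation}
No stability is assumed. For instance, \eqref{M} admits the thin annular mixing layers $U=\tanh((r-r_*)/\varepsilon)$, the standard setting of the Kelvin--Helmholtz instability \cite{Michalke}.

For $v_0=y_0-\hat y$, a fixed $\beta>0$ and $T\in(0,\infty]$, the performance index and the value function are
\begin{equation}\label{eq:J}
J_T(u;v_0):=\frac12\int_0^T\Big(\|y(t)-\hat y\|_{L^2}^2+\beta|u(t)|^2\Big)\,dt,\qquad
V_T(v_0):=\inf_{u\in L^2(0,T;\R^N)}J_T(u;v_0).
\end{equation}
Receding horizon control (RHC) replaces the problem with $T=\infty$ by the finite-horizon problems of Algorithm~\ref{alg}. There are no terminal costs or constraints.

\begin{algorithm}[htbp]
\caption{RHC($\delta,T$)}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Sampling time $\delta>0$, prediction horizon $T>\delta$, initial state $y_{rh}(0)=y_0$.
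\FOR{$n=0,1,2,\dots$}
\STATE Set $t_n=n\delta$ and find a global minimizer $u_n$ of $J_T(\,\cdot\,;y_{rh}(t_n)-\hat y)$.
\STATE Apply $u_{rh}(t):=u_n(t-t_n)$ on $[t_n,t_n+\delta)$, and let $y_{rh}$ be the resulting state.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Azmi, Frei and Sauer \cite{AFS} proved that this scheme is locally stabilizing and suboptimal when $N$ and $T$ are large. Their theorem covers general smooth domains and time-dependent references, but all its thresholds may depend on $\nu$. In their first experiment, a rotating flow around a square hole, one horizon serves for viscosities from $10^{-1}$ to $10^{-3}$. This raises the question whether the actuators, the horizon and the cost have to grow with the Reynolds number at all.

There is reason to expect that they do. If $\omega$ is small, most fluid particles never enter it, and diffusion needs a time of order $1/\nu$ to reach them. An inviscid instability grows on a time scale of order one. Moreover, the usual starting point of RHC theory, a bound $V_T(v_0)\le\gamma\|v_0\|_{L^2}^2$ for all $T$, forces $\gamma\ge c/\nu$ already for the linearized problem (Remark~\ref{rem:mean}). Nevertheless, we obtain the following.

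\medskip
\noindent\textbf{Theoretical result.} Under \eqref{M}, there are finitely many smooth actuators in $\omega$ with the following property. Fix the ratio $\delta/T\in(0,1)$ and a sufficiently large $T$. Then, for every small $\nu$, Algorithm~\ref{alg} is exponentially stabilizing on an $L^2$ ball of radius $c\nu^2$, and it is suboptimal there with a factor independent of $\nu$. If $v_0$ has zero angular mean and $\|v_0\|_{H^1}\le c\nu^{3/2}$, the closed-loop cost is at most $C\|v_0\|_{H^1}^2$, with $C$ independent of $\nu$.

\medskip
Two mechanisms are responsible. The pressure acts instantly across streamlines, so every discrete inviscid mode can be reached from $\omega$. The rest of the nonaxisymmetric perturbation need not be reached, because shearing makes its velocity square integrable in time without help from viscosity.

\subsection{Related Work}
For fixed viscosity, local stabilization by finitely many interior actuators was proved in \cite{BT} for steady flows and in \cite{BRS} for trajectories. RHC versions are given in \cite{Azmi,AFS}. The number of actuators in the explicit design of \cite{RS} increases with $1/\nu$. The recent paper \cite{HHLZ} obtains semiglobal output feedback stabilization, with the optimal number of actuators at rest, again for a fixed viscosity. Robust low-order controllers for discretized flows are computed in \cite{BHW}.

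Less is known about the limit $\nu\to0$. For scalar transport--diffusion equations, the cost of null controllability is exponentially large if some characteristic misses the control region \cite{GL}. Lauga and Bewley \cite{LB} found that stabilizability deteriorates with the Reynolds number in a Ginzburg--Landau model of a wake. For the Euler equations, Coron \cite{Coron} and Glass \cite{Glass} stabilize the rest state by nonlinear feedbacks that flush the fluid through the control region. We are not aware of an earlier viscosity-uniform stabilization theorem for unstable no-slip flows with finitely many actuators in an arbitrary open set.

The closest analytical results concern flows without control. Viscosity-uniform estimates with no-slip walls were proved for Couette flow in \cite{CLWZ} and for spectrally stable monotone shear flows in \cite{CWZ}; see also \cite{AH}. From these works we take the idea of solving a problem without the no-slip condition and correcting it by Airy functions. Frequency-dependent energy weights of the kind used below appear in \cite{Zillinger,BVW}, and the commuting vector field in \cite{WZZ}. On the control side we use the Fattorini--Hautus test \cite{BadraT}, the factorization approach \cite{Vid}, and the telescoping of value functions from relaxed dynamic programming \cite{GR}.

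\subsection{Contributions}
All statements assume \eqref{M} and sufficiently small $\nu$.
\begin{itemize}
\item We prove that Algorithm~\ref{alg}, with $\delta$ proportional to $T$, is stabilizing and suboptimal for actuators, a horizon and a suboptimality factor independent of $\nu$. This holds globally for the linearized system (Theorem~\ref{thm:lin}) and on a ball of radius polynomial in $\nu$ for \eqref{eq:NS} (Theorem~\ref{thm:main}). Unstable and embedded neutral modes of the inviscid problem are allowed. The RHC argument uses no uniform decay rate. It rests on the continuity of an inviscid transfer function up to the imaginary axis.
\item We construct one finite-dimensional linear controller, with sensors in $\omega$, that locally stabilizes \eqref{eq:NS} for all these viscosities (Theorem~\ref{thm:rom}).
\item We show that the uniform linear estimate fails in three dimensions for centrifugally unstable flows controlled away from the most unstable radii (Theorem~\ref{thm:3d}).
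\end{itemize}

\subsection{Organization of the Paper}
Section~\ref{sec:pre} fixes the notation and collects finite-time estimates. Section~\ref{sec:unif} contains the viscosity-uniform estimates and the choice of the actuators. RHC is analyzed in Section~\ref{sec:rhc}, and the finite-dimensional controller in Section~\ref{sec:rom}. Section~\ref{sec:3d} treats three dimensions, and Section~\ref{sec:end} lists what remains open. The boundary layer construction is given in the appendix.

\section{Preliminaries}\label{sec:pre}
\subsection{Notations and Functional Spaces}
We always take $\nu\le1$. The letters $c,C$ denote positive constants that never depend on $\nu$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for $L^2$ norms and inner products, $\langle s\rangle=(1+s^2)^{1/2}$, $a^\perp=(-a_2,a_1)$ and $I=(r_0,r_1)$. Let $H$ and $V$ be the closures in $L^2$ and $H^1$ of the solenoidal fields in $C_c^\infty(\Omega;\R^2)$. Let $\Pi$ be the Leray projection and $\cA$ the Stokes operator. Spaces are complexified when needed. After a reflection we may assume $U'>0$.

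We split $H=H_0\oplus H_{\neq}$, where $H_0$ consists of the fields $a(r)e_\theta$. The elements of $H_{\neq}$ are said to have zero angular mean. Each $v\in H_{\neq}$ has the form $v=\nabla^\perp\Psi$ with
\begin{equation}\label{eq:modes}
\Psi=\frac1{\sqrt{2\pi r}}\sum_{k\ne0}\psi_k(r)e^{ik\theta},\qquad
\curl v=\frac1{\sqrt{2\pi r}}\sum_{k\ne0}(\Delta_k\psi_k)(r)e^{ik\theta},\qquad
\|v\|^2=\sum_{k\ne0}\|\psi_k\|_1^2 .
\end{equation}
Here $\psi_k\in H_0^1(I)$, and
\[
\Delta_k:=\partial_r^2-\kappa,\qquad \kappa:=(k^2-\tfrac14)r^{-2},\qquad \|\psi\|_1^2:=\int\big(|\psi'|^2+\kappa|\psi|^2\big)\,dr .
\]
We call $\Delta_k\psi_k$ the $k$-th vorticity coefficient of $v$. Initial perturbations are measured by
\begin{equation}\label{eq:nunorm}
\|v\|_\nu:=\inf\big\{\|\curl a\|+\nu^{-1/2}\|v-a\|\ :\ a\in H_{\neq}\cap H^1\big\}.
\end{equation}
Thus $c\|v\|\le\|v\|_\nu\le\nu^{-1/2}\|v\|$ on $H$, and $\|v\|_\nu\le\|\curl v\|$ on $H_{\neq}\cap H^1$.

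Let $\Cp:=\{\re z\ge0\}\cup\{\infty\}$. We denote by $\Alg$ the real Banach algebra of functions that are continuous on $\Cp$, holomorphic for $\re z>0$ and real for real $z$. Up to a conformal map, this is the real disc algebra. We use two classical facts; see \cite[Chapter 8]{Vid} for the second.
\begin{itemize}
\item[(A1)] Polynomials in $(1+z)^{-1}$ are dense in $\Alg$. By Fej\'er's theorem, the same holds for functions with values in a Hilbert space.
\item[(A2)] A matrix over $\Alg$ that has full row (column) rank at every point of $\Cp$ has a right (left) inverse over $\Alg$.
\end{itemize}

\subsection{Translated system}
The perturbation $v=y-\hat y$ satisfies
\begin{equation}\label{eq:tr}
\partial_tv+Lv+\cN(v)=Bu,\qquad v(0)=v_0,
\end{equation}
where $\cN(v)=\Pi\diver(v\otimes v)$, $Bu=\sum_ju_j\Pi b_j$ and $Lv=\nu\cA v+\Pi(\hat y\cdot\nabla v+v\cdot\nabla\hat y)$. Weak solutions are global and unique, and $J_T$ has a minimizer for $T<\infty$. The proofs in \cite[Propositions 1 and 2]{AFS} apply to any $L^2$ actuators. The superscript ``lin'' refers to the linearized system, in which $\cN$ is dropped.

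Up to a gradient, $\hat y\cdot\nabla v+v\cdot\nabla\hat y$ equals $(\curl v)\hat y^\perp+qv^\perp$, where $q:=\curl\hat y=2U+rU'$. Hence
\[
L=L_0+P,\qquad L_0v:=\nu\cA v+\Pi\big((\curl v)\,\hat y^\perp\big),\qquad Pv:=\Pi(qv^\perp).
\]
On $H_0$ we have $L_0=\nu\cA$ and $P=0$. On $H_{\neq}$ both operators act mode by mode. The vorticity coefficients of $L_0v$ and $Pv$ are, respectively,
\begin{equation}\label{eq:vort}
(ikU-\nu\Delta_k)\Delta_k\psi_k\qquad\text{and}\qquad -ikg\psi_k,\quad\text{where } g:=q'/r .
\end{equation}
On a bounded time interval we write $\|v\|_\cE:=\sup_t\|v(t)\|+\nu^{1/2}\|\nabla v\|_{L^2L^2}$.

\begin{lemma}\label{lem:energy}
Consider the interval $(0,\tau)$, with $\tau$ in a fixed compact subset of $(0,\infty)$.
\begin{itemize}
\item[(a)] Solutions of \eqref{eq:tr} and of its linearization satisfy
\[
\|v\|_\cE\le C(\|v_0\|+\|u\|),\qquad \|v(\tau)\|^2\le C\int_0^\tau(\|v\|^2+|u|^2)\,dt .
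\]
\item[(b)] If $\partial_t\rho+L\rho=\Pi\diver(v\otimes v')$ and $\rho(0)=0$, then $\|\rho\|_\cE\le C\nu^{-1}\|v\|_\cE\|v'\|_\cE$.
\item[(c)] For fixed $v_0$, let $\rho[u]$ be the difference of the nonlinear and linearized states. If $\|v_0\|,\|u\|,\|u'\|\le a\le c\nu$, then
\[
\|\rho[u]\|_\cE\le C\nu^{-1}a^2,\qquad \|\rho[u]-\rho[u']\|_\cE\le C\nu^{-1}a\,\|u-u'\| .
\]
\end{itemize}
Parts (a) and (b) persist if a bounded operator on $H$, independent of $\nu$, is added to $L$.
\end{lemma}

\begin{proof}
We have $\langle Lv,v\rangle\ge\nu\|\nabla v\|^2-\|\nabla\hat y\|_\infty\|v\|^2$ and $\langle\cN(v),v\rangle=0$. Gronwall's inequality gives the first bound in (a). Averaging it over the initial time gives the second. In the same way $\|\rho\|_\cE\le C\nu^{-1/2}\|v\otimes v'\|_{L^2L^2}$, and Ladyzhenskaya's inequality $\|v\|_{L^4L^4}^2\le C\nu^{-1/2}\|v\|_\cE^2$ yields (b). The first bound in (c) follows from (a) and (b). These also give
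\[
\|\rho[u]-\rho[u']\|_\cE\le C\nu^{-1}a\big(\|u-u'\|+\|\rho[u]-\rho[u']\|_\cE\big),
\]
and the last term is absorbed when $a\le c\nu$.
\end{proof}

\section{Viscosity-uniform estimates and actuator design}\label{sec:unif}
We first show that $L_0$ is stable uniformly in $\nu$ and that $P$ is a compact perturbation of it. It suffices to treat $k\ge1$, since negative modes follow by complex conjugation. Constants are independent of $k$ unless $k$ is said to be fixed.

\subsection{Advection and diffusion on the line}
Extend $U'$ and the factor $r^{-2}$ in $\kappa$ to smooth positive functions on $\R$ that are constant near $\pm\infty$. Functions on $I$ that serve as data or test functions are extended by zero. The operator
\[
S:=ikU-\nu\Delta_k
\]
is maximal accretive in $L^2(\R)$, with core $C_c^\infty(\R)$. Let $D:=-i(U')^{-1/2}\partial_r(U')^{-1/2}$. The unitary change of variable $Y=U(r)$ turns $D$ into $-i\partial_Y$. So $D$ is self-adjoint, $[D,U]=-i$, and $\|w\|_1$ is equivalent to $\|Dw\|+k\|w\|$. We set
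\[
\ell:=(\nu/k)^{1/3},\qquad \|w\|_\pm:=\|\langle D/k\rangle^{\pm3/4}w\|,\qquad
\cD(w):=\|w\|_-^2+k\ell\|w\|^2+\nu\|w\|_1^2 .
\]
For fixed $k$, the norms $\|\cdot\|_\pm$ are equivalent to those of $H^{\pm3/4}(\R)$. Moreover,
\begin{equation}\label{eq:plus}
\|\varphi\|_+\le Ck^{-1}\|\varphi\|_1 .
\end{equation}

\begin{lemma}\label{lem:line}
For $\re z>0$, the resolvent $R_{\nu,k}(z):=(z+S)^{-1}$ satisfies
\begin{gather}
\cD(R_{\nu,k}(z)f)\le C\|f\|_+^2,\qquad (k\ell+\nu k^2)\|R_{\nu,k}(z)f\|\le C\|f\|,\label{eq:res}\\
\sup_{\sigma>0}\int_\R\cD\big(R_{\nu,k}(\sigma+i\tau)f\big)\,d\tau\le C\|f\|^2 .\label{eq:kato}
\end{gather}
For fixed $k$ and $f,\varphi\in C_c^\infty(\R)$,
\begin{equation}\label{eq:L1}
(e^{-tS}f,\varphi)\to(e^{-iktU}f,\varphi)\quad\text{in }L^1(0,\infty)\text{ as }\nu\to0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $M=m(D)$, where
\[
m(\eta)=m_0+\int_0^{\eta/k}\langle s\rangle^{-3/2}\,ds+\arctan(\ell\eta).
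\]
The operator $M-m_0$ commutes with $D$, so it is uniformly bounded in each of the norms $\|\cdot\|$, $\|\cdot\|_\pm$ and $\|\cdot\|_1$. We can therefore fix $m_0$ such that $M\ge1$ and $\re(-\Delta_kw,Mw)\ge\|w\|_1^2$. In the spectral representation of $D$, the operator $ikU$ acts as $-k\partial_\eta$. Hence $2\re(ikUw,Mw)=(km'(D)w,w)$. Since $\nu=k\ell^3$,
\[
km'(\eta)+\nu\eta^2=\langle\eta/k\rangle^{-3/2}+k\ell\big(\langle\ell\eta\rangle^{-2}+(\ell\eta)^2\big)\ge\langle\eta/k\rangle^{-3/2}+k\ell .
\]
It follows that $\re(Sw,Mw)\ge c\,\cD(w)$. Testing $(z+S)w=f$ with $Mw$ gives \eqref{eq:res}. Testing $\partial_tw+Sw=h$ with $Mw$ gives
\begin{equation}\label{eq:time}
\int_0^\infty\cD(w)\,dt\le C\|w(0)\|^2+C\nu^{-1}\int_0^\infty\|h\|_{-1}^2\,dt,
\end{equation}
where $\|\cdot\|_{-1}$ is the norm dual to $\|\cdot\|_1$. With $h=0$, Plancherel's theorem yields \eqref{eq:kato}.

Now fix $k$, and put $w=e^{-tS}f$ and $\tilde w=(D+kt)w$. Then $\partial_t\tilde w+S\tilde w=\nu[D,\Delta_k]w$. The commutator has order two, so $\|[D,\Delta_k]w\|_{-1}\le C\|w\|_1$. Applying \eqref{eq:time} first to $w$ and then to $\tilde w$ bounds $\int(\|w\|_-^2+\|\tilde w\|_-^2)\,dt$ uniformly in $\nu$. Therefore
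\[
kt\,(w,\varphi)=(\tilde w,\varphi)-(w,D\varphi)
\]
is bounded in $L^2(0,\infty)$, and $\int_\tau^\infty|(w,\varphi)|\,dt\le C\tau^{-1/2}$. On a bounded time interval, the difference of the two functions in \eqref{eq:L1} is $\nu\int_0^t(w(s),\Delta_k(e^{ik(t-s)U}\varphi))\,ds=O(\nu)$. This proves \eqref{eq:L1}.
\end{proof}

For $\re z>0$, let $R_{0,k}(z)$ be multiplication by $(z+ikU)^{-1}$. Taking Laplace transforms in \eqref{eq:L1} shows that
\begin{equation}\label{eq:weak}
\sup_{\re z>0}\big|\big((R_{\nu,k}(z)-R_{0,k}(z))f,\varphi\big)\big|\to0\qquad(\nu\to0).
\end{equation}
By \eqref{eq:res} and density, $\|R_{0,k}(z)f\|_-\le C\|f\|_+$, and \eqref{eq:weak} holds for all $f,\varphi\in H^{3/4}(\R)$. The Laplace transform of an $L^1$ function is continuous on $\Cp$ and vanishes at $\infty$. Hence $R_{0,k}(z):H^{3/4}\to H^{-3/4}$ has a weakly continuous extension to $\Cp$, with $R_{0,k}(\infty)=0$. For finite $z$, the extension inherits three properties. It is symmetric for the bilinear pairing, it commutes with multiplication by test functions, and $(z+ikU)R_{0,k}(z)f=f$.

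\subsection{The no-slip problem}
Let $h_0,h_1$ be the solutions of $\Delta_kh=0$ on $I$ with $h_j(r_j)=1$ and $h_j(r_{1-j})=0$. They are nonnegative, convex and monotone. By the Dirichlet principle,
\begin{equation}\label{eq:h}
\max|h_j'|=|h_j'(r_j)|=\|h_j\|_1^2\le Ck,\qquad\text{and hence}\qquad\|h_j\|\le Ck^{-1/2}.
\end{equation}

\begin{lemma}\label{lem:bl}
There is $\nu_0>0$ such that the following holds for $\nu\le\nu_0$, $k\ge1$, $\re z>0$ and $f\in L^2(I)$. The equation $(z+S)\Delta_k\psi=f$ on $I$ has a unique solution $\psi\in H_0^2(I)$. If $w^\flat:=R_{\nu,k}(z)f$ and $\psi^\flat\in H_0^1(I)$ solves $\Delta_k\psi^\flat=w^\flat$ on $I$, then
\begin{equation}\label{eq:bl}
\|\psi-\psi^\flat\|_1\le C\ell^{1/2}\sum_{j=0,1}\Big|\int_Iw^\flat h_j\,dr\Big| .
\end{equation}
\end{lemma}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

Let $\cF$ be the Hilbert space of those $F\in H_{\neq}$ whose vorticity coefficients $f_k$, extended by zero, satisfy
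\[
\|F\|_\cF^2:=\sum_{k\neq0}k^{-2}\|f_k\|_+^2<\infty .
\]
For $z\in\Cp$, let $G_0(z)F\in H_{\neq}$ be the field with vorticity coefficients $(R_{0,k}(z)f_k)|_I$. This is the resolvent of the inviscid version of $L_0$.

\begin{proposition}\label{prop:ref}
Let $0<\nu\le\nu_0$.
\begin{itemize}
\item[(a)] For $\re z>0$, the resolvent $G_\nu(z):=(z+L_0)^{-1}$ exists. The operators $G_\nu(z)$ and $G_0(z)$ are bounded from $\cF$ to $H_{\neq}$, uniformly in $z$ and $\nu$.
\item[(b)] For all $v_0\in H$ we have $\|e^{-tL_0}v_0\|_{L^2(0,\infty;H)}\le C\|v_0\|_\nu$.
\item[(c)] For each $F\in\cF$, the function $G_0(\cdot)F$ is continuous on $\Cp$, holomorphic for $\re z>0$ and zero at $\infty$. Moreover, $\sup_{\re z>0}\|G_\nu(z)F-G_0(z)F\|\to0$ as $\nu\to0$.
\item[(d)] The operator $P:H\to\cF$ is compact, and its norm on the $k$-th mode is at most $C/|k|$.
\end{itemize}
\end{proposition}

\begin{proof}
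The operator $L_0$ has compact resolvent. By Lemma~\ref{lem:bl} and \eqref{eq:vort}, $z+L_0$ is injective for $\re z>0$, so $G_\nu(z)$ exists. In the notation of that lemma, \eqref{eq:plus} gives $\|\psi^\flat\|_1\le Ck^{-1}\|w^\flat\|_-$. By \eqref{eq:h}, the right side of \eqref{eq:bl} is at most $Ck^{-1}(k\ell)^{1/2}\|w^\flat\|$. Thus
\begin{equation}\label{eq:psi}
\|\psi\|_1^2\le Ck^{-2}\,\cD(w^\flat).
\end{equation}
Together with \eqref{eq:res}, this proves (a). The bound for $G_0$ uses only the estimate of $\psi^\flat$.

For $v_0\in H_{\neq}\cap H^1$, we combine \eqref{eq:psi}, \eqref{eq:kato} and the Paley--Wiener theorem to get
\[
\|e^{-tL_0}v_0\|_{L^2(0,\infty;H)}\le C\|\curl v_0\| .
\]
For general $v_0\in H_{\neq}$, Lemma~\ref{lem:energy}(a) provides $t\in(0,1)$ with $\|\nabla e^{-tL_0}v_0\|\le C\nu^{-1/2}\|v_0\|$. So the same norm is at most $C\nu^{-1/2}\|v_0\|$. This bound also holds on $H_0$, where $L_0=\nu\cA$. Part (b) follows.

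By (a), it suffices to prove (c) for a single fixed mode $k$. The unit ball of $H_0^1(I)$ is precompact in $H^{3/4}(\R)$. Hence the weak continuity of $R_{0,k}(\cdot)f$ and the convergence \eqref{eq:weak} hold in the norm of $H^{-1}(I)$. This gives the assertions with $\psi^\flat$ in place of $\psi$. Next, given $\varepsilon>0$, choose $\varphi\in C_c^\infty(I)$ with $\|h_j-\varphi\|\le\varepsilon$. By \eqref{eq:res},
\[
\ell^{1/2}\Big|\int_Iw^\flat h_j\Big|\le\ell^{1/2}\|w^\flat\|_-\|\varphi\|_++\varepsilon\ell^{1/2}\|w^\flat\|\le C\big(\ell^{1/2}\|\varphi\|_++\varepsilon\big)\|f\|_+ .
\]
So $\|\psi-\psi^\flat\|_1\to0$ uniformly in $z$.

Finally, \eqref{eq:vort} and \eqref{eq:plus} give $\|Pv\|_\cF=\|g\psi_k\|_+\le C|k|^{-1}\|\psi_k\|_1$ on the $k$-th mode. On each mode $P$ is compact by the embedding used above. This proves (d).
\end{proof}

\subsection{Choice of the actuators}
The following unique continuation property expresses the action of the pressure across streamlines. It holds also when $z$ lies in the continuous spectrum.

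\begin{lemma}\label{lem:ucp}
Let $z\in\Cp$ be finite, and let $\psi\in H_0^1(I)$ solve the Rayleigh equation
\begin{equation}\label{eq:ray}
\Delta_k\psi=R_{0,k}(z)(ikg\psi)\quad\text{on }I .
\end{equation}
If $\psi$ vanishes on a nonempty open interval, then $\psi=0$.
\end{lemma}

\begin{proof}
By \eqref{M}, the function $z+ikU$ has at most one zero $r_c\in I$. Away from it, \eqref{eq:ray} is a regular linear ODE. If there is no zero, we are done. Otherwise $\psi$ vanishes on one side of $r_c$, so $\psi(r_c)=0$. By Hardy's inequality, $ikg\psi/(z+ikU)$ lies in $L^2(I)$. By dominated convergence along $z+\varepsilon$, $\varepsilon\downarrow0$, it equals the right side of \eqref{eq:ray}. Thus $\psi\in H^2(I)$, and $\psi'(r_c)=0$. Now $|\psi''(r)|\le C|\psi(r)|/|r-r_c|$, which is at most $C$ times the maximum of $|\psi'|$ between $r_c$ and $r$. Gronwall's inequality gives $\psi=0$.
\end{proof}

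We choose the actuators from the space
\[
\cU_\omega:=\big\{(\partial_\theta a_r)e_r+(\partial_\theta a_\theta)e_\theta\ :\ a\in C_c^\infty(\omega;\R^2)\big\}.
\]
For such a field $b$ we have $\curl b=\partial_\theta\curl a$ and $\Pi b\in\cF$. In particular, $b$ does not act directly on $H_0$. We write $B^*v=((v,b_j))_{j=1}^N$.

\begin{proposition}\label{prop:act}
There are $b_1,\dots,b_N\in\cU_\omega$ such that, on $H_{\neq}$ and for every $z\in\Cp$,
\begin{equation}\label{H}\tag{H}
\operatorname{ran}(\Id+G_0(z)P)+\operatorname{ran}G_0(z)B=H_{\neq},\qquad
\ker(\Id+G_0(z)P)\cap\ker B^*=\{0\}.
\end{equation}
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:ref}, $G_0(z)P$ is compact and norm continuous on $\Cp$. So \eqref{H} is an open condition in $z$. It is preserved when actuators are added, and it is trivial at $z=\infty$. Since $\Cp$ is compact, it suffices to treat one finite $z$. The kernel and cokernel of $\Id+G_0(z)P$ are finite-dimensional, so it suffices to show that the whole space $\cU_\omega$ separates each of them. By Proposition~\ref{prop:ref}(a) and (d), both involve only finitely many modes $k$.

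We use the following observation. Suppose that a distribution $\Theta=\sum_{k\ne0}\Theta_k(r)e^{ik\theta}$, with finitely many terms, annihilates $\curl b$ for all $b\in\cU_\omega$. Then $\nabla\partial_\theta\Theta=0$ in $\omega$, and hence $\partial_\theta^2\Theta=0$ on a polar rectangle in $\omega$. Exponentials are linearly independent on any interval, so every $\Theta_k$ vanishes on an interval of radii.

Let $v=\nabla^\perp\Psi$ lie in the kernel and be orthogonal to $\cU_\omega$. By \eqref{eq:vort}, each $\psi_k$ solves \eqref{eq:ray}. The observation with $\Theta=\Psi$ and Lemma~\ref{lem:ucp} give $v=0$.

Next let $\lambda$ be a bounded linear functional on $H_{\neq}$ with $\lambda(\Id+G_0(z)P)=0$ and $\lambda G_0(z)\Pi b=0$ for all $b\in\cU_\omega$. Write $\lambda(v)=\sum_k\int(\psi_k'\varphi_k'+\kappa\psi_k\varphi_k)\,dr$ with $\varphi_k\in H_0^1(I)$. By the symmetry of $R_{0,k}(z)$,
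\[
\lambda(G_0(z)F)=-\sum_k\langle f_k,R_{0,k}(z)\varphi_k\rangle .
\]
The first condition on $\lambda$ therefore reads $\Delta_k\varphi_k=ikgR_{0,k}(z)\varphi_k$, which is \eqref{eq:ray}. The second says that $\Theta=r^{-1/2}\sum_k(R_{0,k}(z)\varphi_k)e^{-ik\theta}$ annihilates every $\curl b$. So $\varphi_k=(z+ikU)R_{0,k}(z)\varphi_k$ vanishes on an interval, and $\lambda=0$ by Lemma~\ref{lem:ucp}.
\end{proof}

Condition \eqref{H} involves only the inviscid equations. From now on we fix any family $b_1,\dots,b_N\in\cU_\omega$ that satisfies it.

\section{Stabilizability of RHC}\label{sec:rhc}
\subsection{Reduction to a convolution equation}\label{sec:red}
By Proposition~\ref{prop:ref}(d), we can write
\[
P=P_1-E\Lambda,\qquad E:\R^m\to\cF,\qquad\Lambda:H\to\R^m .
\]
Here $P_1$ and $\Lambda$ vanish on $H_0$, and $P_1:H\to\cF$ is compact and so small that $\|G_\nu(z)P_1\|\le\frac12$ for $0\le\nu\le\nu_0$. These operators do not depend on $\nu$. Put $L_1:=L_0+P_1=L+E\Lambda$, and
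\[
K_\nu(z):=(\Id+G_\nu(z)P_1)^{-1}G_\nu(z)\,[E\ \ B],\qquad
Q_\nu:=[\Id_m\ \ 0]-\Lambda K_\nu,\qquad\iota:=[0\ \ \Id_N].
\]
For $\nu>0$ we have $K_\nu(z)=(z+L_1)^{-1}[E\ \ B]$. By Proposition~\ref{prop:ref}(c) and the compactness of $P_1$, the function $K_0$ is continuous on $\Cp$, $K_0(\infty)=0$, and
\begin{equation}\label{eq:Kconv}
\sup_{\re z>0}\|K_\nu(z)-K_0(z)\|\to0\qquad(\nu\to0).
\end{equation}
By Proposition~\ref{prop:ref}(b) and Plancherel's theorem, the seminorm $\mathfrak p(v_0):=\|e^{-tL_1}v_0\|_{L^2(0,\infty;H)}$ satisfies
\begin{equation}\label{eq:p}
\mathfrak p(v_0)\le C\|v_0\|_\nu\le C\nu^{-1/2}\|v_0\| .
\end{equation}

Let $\cK$ be the convolution operator with transfer function $K_\nu$. It is bounded on $L^2(0,\infty)$ uniformly in $\nu$. It is also causal: the output on $(0,t)$ depends only on the input on $(0,t)$. For a pair $x=(v,u)$ we set
\[
|x|^2:=\tfrac12\big(\|v\|^2+\beta|u|^2\big),\qquad \cT x:=v-\cK(\Lambda v,u).
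\]
The linearized system is $\partial_tv+L_1v=E\Lambda v+Bu$. By Duhamel's formula, $x$ solves it on $(0,t)$ with initial state $v_0$ if and only if
\begin{equation}\label{eq:conv}
\cT x=d\quad\text{on }(0,t),\qquad\text{where } d(s):=e^{-sL_1}v_0 .
\end{equation}

\begin{lemma}\label{lem:right}
For small $\nu$, the operator $\cT$ has a causal right inverse $\cR$ that is bounded on $L^2(0,\infty)$ uniformly in $\nu$.
\end{lemma}

\begin{proof}
Suppose that $\xi Q_0(z)=0$ for a row vector $\xi$, and put $\lambda:=\xi\Lambda(\Id+G_0(z)P_1)^{-1}$. Then $\lambda G_0(z)E=\xi$ and $\lambda G_0(z)B=0$. Consequently $\lambda(\Id+G_0(z)P)=\xi\Lambda-\lambda G_0(z)E\Lambda=0$. By \eqref{H}, $\lambda=0$, and so $\xi=0$. Thus $Q_0$ has full row rank on $\Cp$, and (A2) provides a right inverse $Z_0$ over $\Alg$.

By \eqref{eq:Kconv}, for small $\nu$ the matrix $Z_\nu:=Z_0(Q_\nu Z_0)^{-1}$ is a uniformly bounded holomorphic right inverse of $Q_\nu$. Given $f\in L^2(0,\infty;H)$, let $e$ be the response of the transfer function $Z_\nu$ to $\Lambda f$. Put $v:=f+\cK e$ and $u:=\iota e$. The identity $Q_\nu Z_\nu=\Id$ says that $e=(\Lambda v,u)$. Hence $\cR f:=(v,u)$ satisfies $\cT\cR f=f$.
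\end{proof}

\subsection{The linearized system}

\begin{theorem}\label{thm:lin}
Assume \eqref{M} and \eqref{H}, and let $\beta>0$ and $\mu\in(0,\frac12]$. There are $T^*,\nu_*,C>0$ such that the following holds whenever
\begin{equation}\label{eq:par}
0<\nu\le\nu_*,\qquad T\ge T^*,\qquad\mu T\le\delta\le(1-\mu)T .
\end{equation}
For every $v_0\in H$, Algorithm~\ref{alg} applied to the linearized system satisfies
\begin{equation}\label{eq:lin}
J_\infty^\lin(u_{rh};v_0)\le C\,\mathfrak p(v_0)^2,\qquad
\mathfrak p(v_0)^2\le C\min\big\{V_\infty^\lin(v_0),\ \|v_0\|_\nu^2\big\}.
\end{equation}
\end{theorem}

\begin{proof}
Every trajectory of finite cost satisfies $\|d\|=\|\cT x\|\le C\|x\|$. With \eqref{eq:p}, this gives the second estimate. We prove the first. Constants may depend on $\mu$, but not on $T$, $\delta$ or the parameter $\eta\in(0,1)$ introduced below. We write $\|\cdot\|_A$ for the $L^2$ norm over a time interval $A$.

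\smallskip
\noindent\textbf{Step 1: the memory of $\cT$ is almost finite.}
By (A1), $K_0$ is a uniform limit of polynomials in $(1+z)^{-1}$. In view of \eqref{eq:Kconv}, for $\nu\le\nu_*(\eta)$ we can write
\[
\cT=\cT'+\cT'',\qquad\|\cT''\|\le\eta .
\]
Here $\cT'$ is independent of $\nu$. It is the sum of a memoryless operator and a causal convolution with an exponentially decaying kernel $h$. We choose $T^*=T^*(\eta)$ such that
\[
\int_0^\infty t\|h(t)\|\,dt\le\eta\mu T^* .
\]
Let $\chi$ take values in $[0,1]$ and have Lipschitz constant at most $(\mu T)^{-1}$. Then
\begin{equation}\label{eq:comm}
|[\cT',\chi]x|\le(\mu T)^{-1}\big(t\|h\|\big)*|x|\quad\text{pointwise},\qquad\text{and}\qquad\|[\cT,\chi]\|\le3\eta .
\end{equation}

\smallskip
\noindent\textbf{Step 2: the size of the predictions.}
Let $x$ be the closed-loop pair. Put $A_n=(t_n,t_n+T)$ and $A_n^+=(t_n,t_n+2T)$. Each time belongs to at most $1+2/\mu$ of the intervals $A_n^+$. Let $x_n$ be equal to $x$ on $(0,t_n)$, to the $n$-th optimal pair on $A_n$, and to zero afterwards. Set
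\[
W_n:=\|x_n\|_{A_n}^2,\qquad j_n:=\|x\|_{(t_n,t_{n+1})}^2 .
\]
Comparison with $\cR d$ gives $W_0\le C\|d\|^2$.

Fix $\bar n\ge1$, and let $x^\flat:=1_{(0,t_{\bar n})}x$ and $X:=\|x^\flat\|$. The function $d-\cT x^\flat$ vanishes on $(0,t_{\bar n})$. Hence
\[
\tilde x:=x^\flat+\cR(d-\cT x^\flat)
\]
solves \eqref{eq:conv} for all times and agrees with $x$ on $(0,t_{\bar n})$. It satisfies $\|\tilde x\|\le C(X+\|d\|)$. It is a competitor at every step $n<\bar n$. With $a_n:=\|\tilde x\|_{A_n^+}$, we obtain for these $n$
\begin{equation}\label{eq:an}
W_n\le a_n^2,\qquad\|x_n-\tilde x\|_{(0,t_n+2T)}\le2a_n,\qquad\sum_na_n^2\le C\|\tilde x\|^2 .
\end{equation}

\smallskip
\noindent\textbf{Step 3: a competitor for the next step.}
Let $\chi_n$ be equal to $1$ up to $t_{n+1}$, equal to $0$ from $t_n+T$ on, and affine in between. Its slope is at most $(\mu T)^{-1}$ in absolute value. Since $\chi_n\cT x_n=\chi_nd$,
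\[
f_n:=d-\cT(\chi_nx_n)=(1-\chi_n)d-[\cT,\chi_n]x_n .
\]
By causality, $f_n$ vanishes on $(0,t_{n+1})$. So $\chi_nx_n+\cR f_n$ solves \eqref{eq:conv} and agrees with $x$ on $(0,t_{n+1})$. It is therefore a competitor at step $n+1$. With $\varepsilon_n:=\|f_n\|_{A_{n+1}}$, this gives $W_{n+1}^{1/2}\le(W_n-j_n)^{1/2}+C\varepsilon_n$, and hence
\begin{equation}\label{eq:dp}
j_n\le W_n-W_{n+1}+C\big(a_n\varepsilon_n+\varepsilon_n^2\big),\qquad n<\bar n .
\end{equation}

\smallskip
\noindent\textbf{Step 4: summation.}
We decompose
\[
[\cT,\chi_n]x_n=[\cT,\chi_n](x_n-\tilde x)-\cT''\big((1-\chi_n)\tilde x\big)+(1-\chi_n)\cT''\tilde x+[\cT',\chi_n]\tilde x .
\]
By causality, \eqref{eq:comm} and \eqref{eq:an}, the first two terms have norm at most $C\eta a_n$ on $A_{n+1}\subset A_n^+$. The last two are bounded pointwise by a function that does not depend on $n$ and has $L^2$ norm at most $2\eta\|\tilde x\|$. The bounded overlap of the intervals gives
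\[
\sum_{n<\bar n}\varepsilon_n^2\le C\big(\|d\|^2+\eta^2\|\tilde x\|^2\big)\le C\big(\|d\|+\eta X\big)^2 .
\]
Summing \eqref{eq:dp} over $n<\bar n$, we find
\[
X^2\le C\|d\|^2+C(X+\|d\|)(\|d\|+\eta X).
\]
For a sufficiently small fixed $\eta$, this implies $X\le C\|d\|$. We conclude by letting $\bar n\to\infty$.
\end{proof}

In the linearized problem the component in $H_0$ evolves by the contraction $e^{-\nu t\cA}$ and has no effect on the minimizers. For fixed $T$, Theorem~\ref{thm:lin} and Lemma~\ref{lem:energy}(a) therefore give
\begin{equation}\label{eq:unif}
\sup_{t\ge0}\|v_{rh}(t)\|+\|u_{rh}\|_{L^2(0,\infty)}\le C\|v_0\|_{H^1}\qquad\text{for all }v_0\in V,\ \nu\le\nu_* .
\end{equation}

\begin{remark}\label{rem:mean}
The factor $\nu^{-1/2}$ in \eqref{eq:nunorm} cannot be removed. Let $0\ne v_0\in H_0$ be smooth and compactly supported in a ring that misses $\omega$. For any force supported in $\omega$, the linearized state satisfies $\frac d{dt}(v,v_0)=\nu(v,\Delta v_0)$. If $\nu\int_0^\infty\|v\|^2dt$ is sufficiently small, then $(v(t),v_0)\ge\frac12\|v_0\|^2$ for all $t\le1/\nu$. In either case $\int_0^\infty\|v\|^2dt\ge c/\nu$, with $c=c(v_0)$.
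\end{remark}

\subsection{The nonlinear system}

\begin{lemma}\label{lem:disc}
Let $\Phi$ be a bounded operator on a Hilbert space, put $|v|_*:=(\sum_{n\ge0}\|\Phi^nv\|^2)^{1/2}$, and let $C_1\ge1$. Suppose that $|v|_*\le C_1\nu^{-1/2}\|v\|$ for all $v$, and that a sequence $(v_n)$ satisfies
\[
\|v_{n+1}-\Phi v_n\|\le C_1\nu^{-1}\|v_n\|^2,\qquad|v_0|_*\le\nu^{3/2}/(4C_1^2).
\]
Then $s_n:=(\sum_{j\ge n}\|v_j\|^2)^{1/2}$ satisfies $s_n\le2|v_n|_*$ and $s_{n+1}^2\le\big(1-\nu/(4C_1^2)\big)s_n^2$.
\end{lemma}

\begin{proof}
The discrete Duhamel formula and Minkowski's inequality give
\[
\Big(\sum_{j=n}^{n'}\|v_j\|^2\Big)^{1/2}\le|v_n|_*+C_1^2\nu^{-3/2}\sum_{j=n}^{n'-1}\|v_j\|^2 .
\]
For $n=0$, induction on $n'$ yields $s_0\le2|v_0|_*$. Thus $C_1^2\nu^{-3/2}s_n\le\frac12$ for all $n$, and $s_n\le2|v_n|_*$. Finally, $s_n^2\le4C_1^2\nu^{-1}\|v_n\|^2=4C_1^2\nu^{-1}(s_n^2-s_{n+1}^2)$.
\end{proof}

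We can now state the main result.

\begin{theorem}\label{thm:main}
Assume \eqref{M}, let $\omega\subset\Omega$ be nonempty and open, and take the actuators of Proposition~\ref{prop:act}. Let $\beta,\mu,T^*,\nu_*$ be as in Theorem~\ref{thm:lin}, and fix $T\ge T^*$. There are $c,C>0$ and $\alpha\in(0,1)$, independent of $\nu$, with the following property. If \eqref{eq:par} holds and $v_0=y_0-\hat y\in H$ satisfies
\[
\|v_0\|_\nu\le c\,\nu^{3/2}\qquad\text{(in particular, if }\|v_0\|\le c\,\nu^2\text{)},
\]
then Algorithm~\ref{alg} for \eqref{eq:NS}, with any choice of global minimizers, satisfies
\begin{align}
\|y_{rh}(t)-\hat y\|^2&\le Ce^{-c\nu t}\|v_0\|_\nu^2\qquad(t\ge0),\label{eq:decay}\\
J_\infty(u_{rh};v_0)&\le C\|v_0\|_\nu^2,\label{eq:cost}\\
\alpha\,J_\infty(u_{rh};v_0)&\le V_\infty(v_0).\label{eq:subopt}
\end{align}
\end{theorem}

\begin{proof}
Let $\Phi$ be the map from the state at time $0$ to the state at time $\delta$ in the linearized RHC loop. It is linear, since $J_T^\lin$ is quadratic and strictly convex in $u$. By Theorem~\ref{thm:lin} and Lemma~\ref{lem:energy}(a),
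\begin{equation}\label{eq:star}
|v|_*\le C\big(\|v\|+\mathfrak p(v)\big)\le C\|v\|_\nu\le C\nu^{-1/2}\|v\| .
\end{equation}

\smallskip
\noindent\textbf{Step 1: stability and cost.}
Let $v_n:=y_{rh}(t_n)-\hat y$ and $a:=\|v_n\|$. Let $u$ and $u'$ minimize $J_T(\cdot;v_n)$ and $J_T^\lin(\cdot;v_n)$, respectively. Comparison with the zero control gives $\|u\|,\|u'\|\le Ca$. Suppose first that $a\le c\nu$. By Lemma~\ref{lem:energy}(c), the difference $J_T^\lin-J_T$ has Lipschitz constant at most $C\nu^{-1}a^2$ on the ball of radius $Ca$. Hence
\[
\tfrac\beta2\|u-u'\|^2\le J_T^\lin(u)-J_T^\lin(u')\le(J_T^\lin-J_T)(u)-(J_T^\lin-J_T)(u')\le C\nu^{-1}a^2\|u-u'\| .
\]
Using Lemma~\ref{lem:energy} again, we obtain
\[
\|v_{n+1}-\Phi v_n\|\le C\nu^{-1}\|v_n\|^2 .
\]
For $a>c\nu$ this holds as well, because $\|v_{n+1}\|+\|\Phi v_n\|\le Ca$. By \eqref{eq:star}, Lemma~\ref{lem:disc} applies. On $[t_n,t_{n+1}]$, both $\|y_{rh}(t)-\hat y\|^2$ and the cost are at most $C\|v_n\|^2$. This proves \eqref{eq:decay} and \eqref{eq:cost}.

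\smallskip
\noindent\textbf{Step 2: suboptimality.}
Let $(v^*,u^*)$ be any solution of \eqref{eq:tr} whose cost $J^*$ is at most $J_\infty(u_{rh};v_0)$. Then $J^*\le C\nu^3$. We must show that $J_\infty(u_{rh};v_0)\le CJ^*$. The RHC cost on $(0,t_1)$ is at most $V_T(v_0)\le J^*$, so $\|v_1\|^2\le CJ^*$. By Lemma~\ref{lem:disc} and \eqref{eq:star}, the remaining cost is at most $C(\|v_1\|^2+\mathfrak p(v_1)^2)$. It thus suffices to prove that $\mathfrak p(v_1)^2\le CJ^*$.

We first estimate $\mathfrak p(v^*(t_1))$. By Duhamel's formula for $L_1$, started at $t_1$, the function $v^*$ is the sum of three terms: $e^{-(t-t_1)L_1}v^*(t_1)$, the response of $\cK$ to $(\Lambda v^*,u^*)$, and the response to $-\cN(v^*)$. Let $e_n$ be the $\cE$-norm of $v^*$ on $(t_n,t_{n+1})$. By Lemma~\ref{lem:energy}(a), $\sum_{n\ge1}e_n^2\le CJ^*$. By Lemma~\ref{lem:energy}(b) and \eqref{eq:p}, the response to the part of $\cN(v^*)$ on $(t_n,t_{n+1})$ has norm at most $C\nu^{-3/2}e_n^2$ in $L^2(t_n,\infty;H)$. Therefore
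\[
\mathfrak p(v^*(t_1))\le C\sqrt{J^*}+C\nu^{-3/2}J^*\le C\sqrt{J^*}.
\]

It remains to compare $v_1$ with $v^*(t_1)$. On $(0,t_1)$ put $\tilde u:=u_{rh}-u^*$, so that $\|\tilde u\|\le C\sqrt{J^*}$. Let $\tilde v$ be the linearized state with control $\tilde u$ and zero initial value. Then
\[
v_1-v^*(t_1)=\tilde v(t_1)+\big(\rho[u_{rh}]-\rho[u^*]\big)(t_1).
\]
For $t>t_1$, the response of $\cK$ to $1_{(0,t_1)}(\Lambda\tilde v,\tilde u)$ equals $e^{-(t-t_1)L_1}\tilde v(t_1)$. Hence $\mathfrak p(\tilde v(t_1))\le C\|\tilde u\|$. By Lemma~\ref{lem:energy}(c) with $a\le C\|v_0\|_\nu$, the second term has $H$-norm at most $C\nu^{1/2}\|\tilde u\|$. By \eqref{eq:p}, its seminorm $\mathfrak p$ is at most $C\|\tilde u\|$. Thus $\mathfrak p(v_1)\le C\sqrt{J^*}$, which proves \eqref{eq:subopt}.
\end{proof}

\section{Viscosity-independent reduced-order feedback}\label{sec:rom}
Algorithm~\ref{alg} uses the full state and solves the full equations at the given viscosity. If only stabilization is required, a model of fixed finite order suffices, and $\nu$ need not be known.

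\begin{theorem}\label{thm:rom}
Assume \eqref{M} and \eqref{H}. There are real matrices $\mathsf A,\mathsf B,\mathsf C$ and constants $\nu_1,c,C>0$, all independent of $\nu$, with the following property. If $\nu\le\nu_1$ and $\|v_0\|_\nu\le c\nu^{3/2}$, then the solution of \eqref{eq:NS} with the controller
\[
\dot\xi=\mathsf A\xi+\mathsf B\,B^*(y-\hat y),\qquad u=\mathsf C\xi,\qquad\xi(0)=0,
\]
satisfies $\|y(t)-\hat y\|^2+|\xi(t)|^2\le Ce^{-c\nu t}\|v_0\|_\nu^2$ and $J_\infty(u;v_0)\le C\|v_0\|_\nu^2$.
\end{theorem}

\begin{proof}
\textbf{Step 1: completing $Q_0$ to an invertible matrix.}
With $Z_0$ from Lemma~\ref{lem:right}, the matrix $\Sigma:=\Id-Z_0Q_0$ is idempotent, and its range at $z$ is $\ker Q_0(z)$. The translates $\Sigma(\cdot+s)$, $s\in[0,\infty]$, form a norm continuous path of idempotents over $\Alg$. Two close points $\Sigma',\Sigma''$ of this path are conjugate by $\Sigma'\Sigma''+(\Id-\Sigma')(\Id-\Sigma'')$, which equals $\Id$ at $\infty$. So $\Sigma=W\Sigma(\infty)W^{-1}$ for some $W$ that is invertible over $\Alg$ and has $W(\infty)=\Id$. It follows that $\ker Q_0(z)=W(z)(\{0\}\times\C^N)$. The square matrix with block rows $Q_0$ and $\iota W^{-1}$ is therefore invertible on $\Cp$.

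\smallskip
\noindent\textbf{Step 2: using only measured signals.}
The matrix with block rows $\iota$, $B^*K_0$ and $Q_0$ has full column rank on $\Cp$. Indeed, let $(a,u)$ be in its kernel at $z$, and put $v:=K_0(z)(a,u)$. Then $u=0$, $B^*v=0$ and $a=\Lambda v$. Hence $(\Id+G_0(z)P)v=G_0(z)E(a-\Lambda v)=0$. By \eqref{H}, $v=0$, and so $a=0$.

We multiply a left inverse from (A2) by $\iota-\iota W^{-1}$. This gives matrices $Y_1,Y_2,Y_3$ over $\Alg$ that vanish at $\infty$ and satisfy
\[
\iota-\iota W^{-1}=Y_1\iota+Y_2B^*K_0+Y_3Q_0 .
\]
By Step 1, the matrix
\[
M_\nu:=\begin{pmatrix}Q_\nu\\ \iota-Y_1\iota-Y_2B^*K_\nu\end{pmatrix}
\]
is invertible over $\Alg$ for $\nu=0$. By (A1), this remains true after $Y_1,Y_2$ are replaced by nearby real polynomials in $(1+z)^{-1}$ without constant term. By \eqref{eq:Kconv}, $M_\nu^{-1}$ is then holomorphic and uniformly bounded on $\re z>0$ for small $\nu$. Choose a realization $[Y_1\ \ Y_2]=\mathsf C(z-\mathsf A_0)^{-1}[\mathsf B_0\ \ \mathsf B]$ with $\mathsf A_0$ Hurwitz, and set $\mathsf A:=\mathsf A_0+\mathsf B_0\mathsf C$.

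\smallskip
\noindent\textbf{Step 3: the closed loop.}
Consider the linearized closed loop with initial state $(v_0,\xi_0)$. The Laplace transforms $\tilde e$ of $(\Lambda v,u)$ and $\tilde d$ of $e^{-tL_1}v_0$ satisfy
\[
M_\nu\tilde e=\begin{pmatrix}\Lambda\tilde d\\ Y_2B^*\tilde d+\mathsf C(z-\mathsf A_0)^{-1}\xi_0\end{pmatrix}.
\]
By \eqref{eq:p}, the $L^2(0,\infty)$ norm of $(\Lambda v,u)$ is at most $C(\|v_0\|_\nu+|\xi_0|)$. The same bound holds for $v$ by \eqref{eq:conv}, and for $\xi$ because $\mathsf A_0$ is Hurwitz. The coupling with $\xi$ is bounded and independent of $\nu$, so the proof of Lemma~\ref{lem:energy}(a) and (b) applies to the pair $(v,\xi)$. Hence the linear time-one map satisfies $|(v_0,\xi_0)|_*\le C(\|v_0\|_\nu+|\xi_0|)$. The nonlinear time-one map differs from it by at most $C\nu^{-1}\|(v_0,\xi_0)\|^2$. Lemma~\ref{lem:disc} completes the proof.
\end{proof}

\section{Failure in three dimensions}\label{sec:3d}
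The compactness of $P$ reflects the absence of vortex stretching. We now show that \eqref{eq:unif} can fail for the same flow $\hat y$ in $\Omega\times(\R/2\pi\mathbb Z)$, even with infinitely many actuators. In this section $H$ and $V$ denote the three-dimensional spaces. Let $\Xi:=2Uq=r^{-3}\big((r^2U)^2\big)'$ be Rayleigh's discriminant.

\begin{theorem}\label{thm:3d}
Let $I_c\subset\overline I$ be a closed interval, and suppose that $\min_{\overline I}\Xi<\min\{0,\min_{I_c}\Xi\}$. Then there is no constant $C$ with the following property. For every $v_0\in V$ and all small $\nu$, some force $F$ supported in $\{r\in I_c\}$ yields a linearized state with
\[
\sup_{t\ge0}\|v(t)\|+\|F\|_{L^2(0,\infty;L^2)}\le C\|v_0\|_{H^1}.
\]
\end{theorem}

\begin{proof}
For $n\in\mathbb N$, let $\sigma_n^2$ be the maximum over $\varphi\in H_0^1(I)\setminus\{0\}$ of
\[
\frac{-\int_I\Xi\varphi^2\,r\,dr}{\int_I\big(\varphi^2+n^{-2}((r\varphi)'/r)^2\big)\,r\,dr},
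\]
with $\sigma_n>0$. Then $\sigma_n^2\to-\min\Xi$. A maximizer solves $n^{-2}((r\varphi)'/r)'=(1+\Xi/\sigma_n^2)\varphi$. Define an axisymmetric field $w\in H$ by
\[
w_r=\varphi\cos nx_3,\qquad w_\theta=\frac{2U}{\sigma_n}\,w_r,\qquad w_3=-\frac{(r\varphi)'}{nr}\sin nx_3 .
\]
The equation for $\varphi$ says that $2Uw_re_\theta-qw_\theta e_r-\sigma_nw$ is a gradient. Hence
\begin{equation}\label{eq:adj}
\int(2Uv_\theta w_r-qv_rw_\theta)\,dx=\sigma_n(v,w)\qquad\text{for all }v\in H .
\end{equation}
Taking $v=w_re_r+w_3e_3$ shows that $\|w\|\le C\|w_\theta\|$. For large $n$ we have $1+\Xi/\sigma_n^2\ge c$ on a fixed neighborhood of $I_c$ in $\overline I$. The standard Agmon estimate then gives $\|w\|_{L^2(\{r\in I_c\})}\le Ce^{-cn}\|w\|$.

Suppose that the constant $C$ exists. Fix $n$, and take $v_0:=w_\theta e_\theta\in V$, so that $\|v_0\|_{H^1}\le Cn\|w\|$. Let $(v,F)$ be a weak limit of the corresponding pairs as $\nu\to0$. For smooth, compactly supported, axisymmetric solenoidal fields $\phi$, we obtain
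\[
\frac d{dt}(v,\phi)=\int(2Uv_\theta\phi_r-qv_r\phi_\theta)\,dx+(F,\phi),\qquad(v,\phi)|_{t=0}=(v_0,\phi).
\]
No derivative of $\phi$ appears, so by density we may take $\phi=w$. By \eqref{eq:adj} and the boundedness of $v$, we get $(v_0,w)=-\int_0^\infty e^{-\sigma_nt}(F,w)\,dt$. Thus $\|w_\theta\|^2\le Cne^{-cn}\|w\|^2$, which is false for large $n$.
\end{proof}

For example, $U=r^{-3}$ satisfies \eqref{M}, and it satisfies the hypothesis of Theorem~\ref{thm:3d} for every closed interval $I_c\subset I$.

\section{Concluding remarks}\label{sec:end}
For planar circular flows satisfying \eqref{M}, the actuators, the RHC horizon and the order of a locally stabilizing controller can be chosen from the inviscid problem. They then work for all small viscosities. Viscosity and the no-slip boundary layers enter only as a small perturbation of a transfer function.

Several restrictions remain. The basin obtained here shrinks with $\nu$, and we do not claim that its exponent is optimal. For uncontrolled Couette flow, the stability threshold $\nu^{1/2}$ is known in a stronger Sobolev norm \cite{CLWZ}. Our actuators are smooth, whereas the indicator actuators of \cite{AFS} create vortex sheets, which do not belong to $\cF$. The proof of Theorem~\ref{thm:lin} needs $\delta$ to be comparable to $T$. Nonmonotone profiles and noncircular flows, including the flow around a square hole in \cite{AFS}, are not covered. Finally, the controller of Theorem~\ref{thm:rom} comes from rational approximation. Whether the snapshot-based reduced models of \cite{AFS} can also have a dimension independent of $\nu$ is left open.

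\appendix
\section{Proof of Lemma~\ref{lem:bl}}\label{app}
We use the integrated Airy function
\[
A_0(\zeta):=\int_{e^{i\pi/6}\zeta}^\infty\operatorname{Ai}(s)\,ds,\qquad\text{which satisfies }A_0'''=i\zeta A_0' .
\]
The following result goes back to Romanov \cite{Romanov}; see the estimates of the Airy function in \cite{CLWZ} for this form. The function $A_0$ has no zeros in the half-plane $\im\zeta\le0$, and there
\begin{equation}\label{eq:airy}
\Big|\frac{A_0'(\zeta)}{A_0(\zeta)}\Big|\le C\big(1+|\zeta|^{1/2}\big),\qquad
\re\frac{A_0'(\zeta)}{A_0(\zeta)}\le-c\big(1+|\zeta|^{1/2}\big).
\end{equation}

\medskip
\noindent\textbf{Step 1: an approximate boundary layer at $r_0$.}
Put $s:=r-r_0$ and
\[
\ell_0:=\Big(\frac{\nu}{kU'(r_0)}\Big)^{1/3},\qquad
\zeta_0:=-\frac{i\ell_0^2}{\nu}\big(z+ikU(r_0)+\nu\kappa(r_0)\big).
\]
Then $\ell_0$ is comparable to $\ell$, and $\im\zeta_0\le-\ell_0^2\kappa(r_0)$. Define
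\[
\phi(s):=\frac{A_0(\zeta_0+s/\ell_0)}{A_0(\zeta_0)},\qquad W:=-\phi',\qquad
\Gamma(s):=\int_0^{s/\ell_0}\big(1+|\zeta_0+t|^{1/2}\big)\,dt .
\]
The bound on $\im\zeta_0$ gives $\Gamma(s)\ge c(\ell^{-1}+k)s$. For any $t_1>0$, the inequality $|\zeta_0+t|\ge\frac18|\zeta_0+t_1|$ holds on at least half of the interval $(0,t_1)$. Hence $(s/\ell_0)(1+|\zeta_0+s/\ell_0|^{1/2})\le C\Gamma(s)$. By \eqref{eq:airy}, $|\phi|\le e^{-c\Gamma}$ and $s|W|\le C\Gamma e^{-c\Gamma}$. Therefore
\begin{equation}\label{eq:W}
|\phi(s)|\le e^{-cks},\qquad s|W(s)|\le Ce^{-cs/\ell}.
\end{equation}

\medskip
\noindent\textbf{Step 2: an exact homogeneous solution.}
By construction, $\nu W''=(z+ikU(r_0)+ikU'(r_0)s+\nu\kappa(r_0))W$. On $I$ we thus have $|(z+S)W|\le C(ks^2+\nu k^2s)|W|$. By \eqref{eq:W},
\[
\|(z+S)W\|_{L^2(I)}\le C(k\ell+\nu k^2)\ell^{1/2}.
\]
The function $W_0:=W-R_{\nu,k}(z)\big(1_I(z+S)W\big)$ solves $(z+S)W_0=0$ on $I$. By \eqref{eq:res}, $\|W_0-W\|\le C\ell^{1/2}$. Let $\psi_0\in H_0^1(I)$ solve $\Delta_k\psi_0=W_0$. Hardy's inequality and \eqref{eq:W} give
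\begin{equation}\label{eq:psi0}
\|\psi_0\|_1\le C\big(\|sW\|+\|W_0-W\|\big)\le C\ell^{1/2}.
\end{equation}

\medskip
\noindent\textbf{Step 3: the moments.}
Integration by parts gives $\int_IWh_0=1+\int_I\phi h_0'$. By \eqref{eq:h}, $|h_0'|\,dr$ is a probability measure with density at most $Ck$. At least half of its mass therefore lies in $s\ge1/(2Ck)$. By \eqref{eq:W}, $|\int_I\phi h_0'|\le1-c$. Moreover $0\le h_1\le Cs$ by convexity, so $|\int_IWh_1|\le C\ell$. Consequently,
\[
\Big|\int_IW_0h_0\Big|\ge c-C\ell^{1/2},\qquad\Big|\int_IW_0h_1\Big|\le C\ell^{1/2}.
\]
At $r_1$ we use the variable $s=r_1-r$ and apply the same construction to the complex conjugate equation. This gives $W_1$ and $\psi_1$ with the same bounds and with the roles of $h_0,h_1$ exchanged. Since $\ell\le\nu^{1/3}$, the matrix $(\int_IW_lh_j)_{l,j=0,1}$ has a uniformly bounded inverse for $\nu\le\nu_0$.

\medskip
\noindent\textbf{Step 4: conclusion.}
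By Step 3, $W_0$ and $W_1$ are linearly independent. They thus span the solutions of the second-order equation $(z+S)w=0$ on $I$. The solutions of $(z+S)\Delta_k\psi=f$ in $H^2(I)\cap H_0^1(I)$ are therefore
\[
\psi=\psi^\flat+\alpha_0\psi_0+\alpha_1\psi_1,\qquad\alpha_0,\alpha_1\in\C .
\]
By Green's formula, $\psi'(r_j)=0$ if and only if $\int_Ih_j\Delta_k\psi=0$. By Step 3, these two conditions determine $\alpha_0,\alpha_1$ uniquely, and $|\alpha_0|+|\alpha_1|\le C\sum_j|\int_Iw^\flat h_j|$. Now \eqref{eq:bl} follows from \eqref{eq:psi0}.\qed

\end{document}
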